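# What is sparsity worth in a short dynamic panel? An exact power envelope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theory for penalized panel estimators explains how sparse the fixed effects must be for pooling to be harmless. I ask how much information sparsity still carries when there are more nonzero effects than that theory allows. The setting is the Gaussian panel AR(1) model with fixed $T\ge2$, bounded initial conditions, and at most $s$ nonzero effects, where $s\ge n^{1/2+\eta}$. Each nonzero effect is either bounded or large. I derive the limiting maximin power for testing a unit root against the root $1-\delta$, where $\delta=O(n^{-1/4})$. There is an explicit threshold $\delta^*$ above which power tends to one. Below it, when $T=2$, sparsity multiplies the noncentrality parameter by $(\delta^*+\delta)/(\delta^*-\delta)$. A closed form holds for every $T$. The envelope is attained by a test whose asymptotic size is correct even if the effects are not sparse. For effects of unrestricted size I obtain only the order of the threshold. It shows that sparsity stops improving maximin local power at $s\asymp n^{3/4}\log n$.

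Keywords: Sparsity, Incidental parameters, Dynamic panel data, Unit root, Power envelope
JEL Classification: C12, C23

## 1 Introduction

A short panel offers two explanations for persistent differences between units. The units may differ permanently, or their shocks may die out slowly. Pooling rules out the first explanation by assumption. Fixed effects methods leave it unrestricted and lose much of their precision near a unit root.

Pua (2015), building on Fan, Tang, and Shi (2012), proposes an intermediate position. Most effects are zero, some are bounded, and a few are large. A lasso removes the units with large effects, and pooled OLS is applied to the rest. His leading example is a dynamic model with $T=2$. His asymptotic normality result requires $O(1)$ large effects and $o(\sqrt n)$ bounded ones. Kock and Tang (2019) study dynamic panels under a weaker notion of sparsity, with $T$ allowed to grow.

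These results concern particular estimators. They do not say whether the sparsity assumption itself remains informative when the growth conditions fail. Suppose that $n^{2/3}$ or $n^{3/4}$ of the units have nonzero effects, most of them too small to detect. How much better can we measure persistence by knowing that all the other effects are zero?

In this paper, I answer the question for the unit root hypothesis in the Gaussian model with fixed $T$. Take $T=2$ and the alternative $\gamma=1-\delta$, with $\sqrt n\delta^2\to c$. Under the assumptions of Section 2.1, the best power that a level-$q$ test can guarantee converges to

$$\Phi\left(\frac c2\cdot\frac{1+\theta}{1-\theta}-z_q\right)\quad\text{if }\theta<1,\qquad\text{and to }1\text{ if }\theta>1.$$

Here $\theta=\lim\delta/\delta^*$, and the threshold $\delta^*$ is an explicit function of the number and size of the effects. Unrestricted effects correspond to $\theta=0$.

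The two extreme cases have been studied extensively. Moon, Perron, and Phillips (2007) obtain envelopes for long panels in neighborhoods of order $n^{-1/2}T^{-1}$ without incidental trends and $n^{-1/4}T^{-1}$ with them. For fixed $T$, Karavias and Tzavalis (2016) compute the local power of particular tests with incidental trends. Bun and Kleibergen (2022) and Kruiniger (2026) derive maximal attainable power curves at the rate $n^{-1/4}$. None of these papers restricts the number of nonzero effects.

The closest statistical work concerns the noise variance in a Gaussian sequence model. Comminges, Collier, Ndaoud, and Tsybakov (2021) and Kotekal and Gao (2024) show that its minimax rate is $s/\{n\log(s^2/n)\}$ when $s\gg\sqrt n$ means are nonzero and $s<n/2$. Kotekal (2024) obtains the rate for bounded means without sparsity. Those results give rates for a problem with a single source of information.

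In contrast, a panel has two sources, and they interact. The time path of each unit is informative about $\gamma$, and it is more informative when the effects are larger. Sparse effects can disguise mean reversion only by having a larger mean square than dense effects would need. The factor $(1+\theta)/(1-\theta)$ measures this trade-off exactly. I am not aware of an earlier envelope under sparsity, or of the sharp trade-off behind it.

Several tools are borrowed. Bounding a noise variance by a positivity constraint goes back to Lindsay (1989), and the use of high frequencies to Jin and Cai (2007). Moment-matching lower bounds are used by Cai and Low (2011) and Wu and Yang (2020). The interpolation formula in Appendix A.3 is of the kind used for Bernstein inequalities with a majorant (Boas, 1954; Levin, 1964). Adding a test component of vanishing size follows Fan, Liao, and Yao (2015).

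Section 2 presents the test and the envelope. Section 3 concludes, and the appendix proves the lemmas.

## 2 Sparse effects in the autoregressive model

### 2.1 Setup and notation

The data are generated by

$$y_{it}=\alpha_i+\gamma y_{i,t-1}+\epsilon_{it},\qquad i=1,\dots,n;\ t=1,\dots,T,\tag{1}$$

where $T\ge2$ is fixed and $n\to\infty$. The effects $\alpha_i$ are unknown constants. I use three assumptions.

**A1** (Errors) The $\epsilon_{it}$ are independent $N(0,\sigma^2)$. The unknown $\sigma$ lies in a fixed compact subinterval of $(0,\infty)$ with nonempty interior.

**A2** (Initial conditions) The $y_{i0}$ are observed constants, bounded uniformly in $i$ and $n$.

**A3** (Sparsity) At most $s$ effects are nonzero. Each of these is either bounded, $|\alpha_i|\le M\sigma$, or large, $|\alpha_i|\ge\ell\sigma$. The sequences $s,M,\ell$ satisfy $n^{1/2+\eta}\le s\le n$ for some $\eta>0$, $\liminf M>0$, $M=o(\sqrt{\log n})$, and $\ell/\sqrt{\log n}\to\infty$.

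Assumption A3 is a version of Pua's three types of effects. For Gaussian errors, his dividing line between bounded and large effects is at least of order $\sqrt{\log n}$. I do not limit the number of large effects separately.

Put

$$p=\frac sn,\qquad \Lambda=\log\frac{s^2}n,\qquad K=\frac{\Lambda}{\log(\Lambda/M^2)},\qquad \delta^*=\frac{4M^2p}{K^2}.\tag{2}$$

Note that $\Lambda\asymp\log n$, $K/M^2\to\infty$, and $K=o(\log n)$. Let $\omega=(n\sigma^2)^{-1}\sum_i\alpha_i^2$.

I test $\gamma=1$ against $\gamma=1-\delta$ with $\delta>0$. Fix a level $q\in(0,1)$ and let $z_q=\Phi^{-1}(1-q)$. The power envelope is

$$\Pi_n(\delta)=\sup_\varphi\ \inf_{\alpha,\sigma}\ \mathbb E_{1-\delta,\alpha,\sigma}\varphi .$$

The infimum is over all $(\alpha,\sigma)$ allowed by A1 and A3. The supremum is over all tests whose size over the same set is at most $q$.

Let $u_i=(\Delta y_{i1},\dots,\Delta y_{iT})'$ and let $\iota$ be a vector of ones. Let $S$ be the $T\times T$ matrix with ones below the diagonal and zeros elsewhere, and put $R=(I+\delta S)^{-1}$. Then (1) becomes

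$$u_i=R\{(\alpha_i-\delta y_{i0})\iota+\epsilon_i\}.\tag{3}$$

Since $S+S'=\iota\iota'-I$, we have

$$(1-\delta)RR'=I-\delta R\iota\iota'R'-\delta^2RSS'R'.\tag{4}$$

Define symmetric matrices by

$$B_{tr}=t+r-T-1,\qquad D_{tr}=|t-r|-\tfrac{T+1}3\mathbf 1\{t\ne r\},\qquad H_\rho=\rho B-D.$$

In the Frobenius inner product, $B$ and $D$ are orthogonal to each other, to $I$, and to $\iota\iota'$. Comparing entries gives

$$S\iota\iota'+\iota\iota'S'=B+(T-1)\iota\iota',\qquad SS'=\tfrac12(B-D)+\tfrac{T-2}3\iota\iota'+\tfrac{T+1}6I.\tag{5}$$

Also, $\|B\|^2=T^2(T^2-1)/6$ and $\|D\|^2=T(T^2-1)(T-2)/18$. I write

$$J(\rho)=\frac{\|H_\rho\|}{\sqrt8}=\frac1{12}\sqrt{T(T^2-1)(3T\rho^2+T-2)}.$$

When $T=2$, this is $\rho/2$.

### 2.2 Testing and inference

The test combines two statistics. The first uses moments that hold for all values of the effects. Let $\bar u_i=\iota'u_i/T$ and

$$\hat\sigma^2=\frac{\sum_i|u_i-\bar u_i\iota|^2}{n(T-1)},\qquad \hat v=\Big(\frac1n\sum_i\bar u_i^2-\frac{\hat\sigma^2}T\Big)_+ .$$

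For $\rho\ge1$, define

$$Z_\rho=\frac{-\sum_iu_i'H_\rho u_i}{\sqrt{n\,(2\hat\sigma^4\|H_\rho\|^2+4\hat\sigma^2\hat v\,|H_\rho\iota|^2)}}.$$

When $T=2$, the weight $\rho$ cancels. The statistic is then based on $u_{i1}^2-u_{i2}^2$, a homoscedasticity moment in the sense of Ahn and Schmidt (1995).

**Lemma 1** (Moment statistic)**.** *Assume A1 and A2. Fix $\rho\ge1$ and take any sequence of $(\alpha,\sigma)$.*

*(i) If $\gamma=1$, then $Z_\rho\to_dN(0,1)$.*

*(ii) Let $\gamma=1-\delta$ with $\sqrt n\delta^2\to c<\infty$. If $c=0$ or $\liminf\omega/\delta\ge(\rho+1)/2$, then $\liminf\Pr(Z_\rho>z_q)\ge\Phi(cJ(\rho)-z_q)$.*

The second statistic deals with small values of $\omega$. Fix a vector $e$ with $\iota'e=0$ and $|e|^2=1/T$. Put $U_i=\bar u_i+e'u_i$ and $V_i=\bar u_i-e'u_i$. When $T=2$, these are the two first differences.

Under the null, $U_i$ and $V_i$ are independent with a common distribution. Their joint distribution function, averaged over $i$, is therefore a positive semidefinite kernel. This form of positive dependence is discussed by Shaked (1977). Let $\hat F$ be the empirical distribution function of the pairs $(U_i,V_i)$, and let $x_1<\dots<x_{2n}$ be their pooled values. Define

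$$\mathrm{KS}=\inf_{G\succeq0}\ \max_{j,k}|\hat F(x_j,x_k)-G_{jk}|,\qquad \mathscr E=\Big\{\mathrm{KS}>2\sqrt{(\log n)/n}\Big\}.$$

The statistic is the value of a semidefinite program. It does not involve $s$, $M$, $\sigma$, or $\delta$.

**Lemma 2** (Kernel statistic)**.** *Assume A1 and A2, and take any sequence of $(\alpha,\sigma)$. If $\gamma=1$, then $\Pr(\mathscr E)\to0$. If $\gamma=1-\delta$ with $\sqrt n\delta^2\to c<\infty$, then $\Pr(\mathscr E)\to1$ in each of the following cases:*

*(a) A3 holds and $\delta/\delta^*\to\theta\in(1,\infty]$.*

*(b) A3 holds, $\delta/\delta^*\to\theta\in(0,1)$, and $\limsup\omega/\delta<1/(1-\theta)$.*

*(c) $c>0$ and $\limsup\omega/\delta<1$.*

*(d) At most $s$ effects are nonzero, $s\ge n^{1/2+\eta}$, and $\liminf\delta T\Lambda/(4p)>1$.*

Mean reversion induces a covariance of about $-\delta\sigma^2$ between $U_i$ and $V_i$. By (c), effects can conceal it only if $\omega\ge\delta$ to first order. By (b), sparse effects must satisfy the stronger asymptotic inequality

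$$\frac1\delta\ \ge\ \frac1\omega+\frac1{\delta^*}.\tag{6}$$

The larger $\omega$ required by (6) raises the power of $Z_\rho$. This motivates the test $\varphi_\rho$ that rejects when $Z_\rho>z_q$ or when $\mathscr E$ occurs.

### 2.3 The power envelope

The next lemma shows that no test can extract more from sparsity. Its proof constructs sparse effects that come arbitrarily close to equality in (6) and leave nothing to detect beyond $Z_\rho$.

**Lemma 3** (Least favorable effects)**.** *Assume A1 to A3. Let $\sqrt n\delta^2\to c<\infty$ and $\delta/\delta^*\to\theta\in[0,1)$. Then $\limsup\Pi_n(\delta)\le\Phi(cJ(\rho)-z_q)$, where $\rho=(1+\theta)/(1-\theta)$.*

**Theorem 1** (Exact power envelope)**.** *Assume A1 to A3. Let $\sqrt n\delta^2\to c<\infty$ and $\delta/\delta^*\to\theta\in[0,\infty]$, with $\theta\ne1$. Then*

$$\Pi_n(\delta)\to\begin{cases}\Phi\Big(c\,J\Big(\dfrac{1+\theta}{1-\theta}\Big)-z_q\Big)&\text{if }\theta<1,\\[2mm]1&\text{if }\theta>1.\end{cases}$$

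**Theorem 2** (Attainment with size control for all effects)**.** *Under A1 and A2, the null rejection probability of $\varphi_\rho$ tends to $q$ uniformly over $\alpha\in\mathbb R^n$ and $\sigma$. Under the conditions of Theorem 1, its minimum power converges to the stated limit. Here $\rho=(1+\theta)/(1-\theta)$ if $\theta<1$, and $\rho\ge1$ is arbitrary if $\theta>1$. When $T=2$, the test does not depend on $\rho$.*

*Proof of Theorems 1 and 2.* The size statement follows from the null parts of Lemmas 1 and 2.

For power, take a sequence of parameters that approaches the minimum. Pass to a subsequence along which $\omega/\delta$ converges in $[0,\infty]$. If $\theta>1$, apply Lemma 2(a). If $\theta<1$, note that $(\rho+1)/2=1/(1-\theta)$. Apply Lemma 1(ii) if $c=0$ or $\lim\omega/\delta\ge1/(1-\theta)$. Otherwise apply Lemma 2(b) or 2(c).

This bounds the minimum power from below. Running the test at a level $q'<q$ and letting $q'\uparrow q$ gives the same lower bound for $\Pi_n$. Lemma 3, applied at levels decreasing to $q$, gives the matching upper bounds. ∎

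As an illustration, take $T=2$, $q=0.05$, and $c=1$. The limiting envelope is $0.13$ at $\theta=0$, $0.44$ at $\theta=1/2$, and $0.97$ at $\theta=3/4$. For fixed $M$, the threshold $\delta^*$ has order $n^{-1/4}$ when $s\asymp n^{3/4}(\log n/\log\log n)^2$. Sparsity therefore remains informative far beyond $s=\sqrt n$.

Theorem 2 also shows that requiring size control for all effects costs no power in the limit. Sparsity is needed only for the power guarantee. This contrasts with inference based on sparse estimators, whose lack of uniformity is documented by Leeb and Pötscher (2008).

Pooled OLS does not achieve these gains. With $y_{i0}=0$, the numerator of $\hat\gamma-1$ has mean

$$n\binom T2\sigma^2\{\omega-\delta+O(\delta\omega+\delta^2)\}.$$

Bounded effects alone can produce $\omega=pM^2=K^2\delta^*/4$. In the worst case, this mean has the wrong sign until $\delta$ is about $K^2/4$ times the threshold.

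Finally, the unit root is not special when $T=2$ and $y_{i0}=0$. Replacing $y_{i2}$ by $y_{i2}+(1-\gamma_0)y_{i1}$ changes $\gamma$ into $\gamma+1-\gamma_0$. All the results then apply to testing any $\gamma_0$ against $\gamma_0-\delta$.

### 2.4 Effects of arbitrary size

Let $\Pi_n^\infty$ be the envelope when A3 is replaced by the sole requirement that at most $s$ effects are nonzero.

**Theorem 3** (Order of the threshold without a size restriction)**.** *Assume A1 and A2. Let $n^{1/2+\eta}\le s\le n$ and $\sqrt n\delta^2\to c<\infty$.*

*(i) If $\liminf\delta\Lambda/p>4/T$, then $\Pi_n^\infty(\delta)\to1$.*

*(ii) If $\delta\Lambda/p\to0$, then $\Pi_n^\infty(\delta)\to\Phi(cJ(1)-z_q)$.*

*The test $\varphi_1$ attains both limits.*

*Proof.* Attainment follows as before from Lemmas 1, 2(c), and 2(d). For the upper bound in (ii), set $M^2=\Lambda/r$, where $r\to\infty$ and $r\le\Lambda$. Then $\delta^*=4(p/\Lambda)(\log r)^2/r$, so $\delta/\delta^*\to0$ if $r$ grows slowly enough. Since $\Pi_n^\infty\le\Pi_n$, Lemma 3 applies. ∎

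Part (ii) includes unrestricted effects, $s=n$. It follows that sparsity adds no maximin local power if $s/(n^{3/4}\log n)\to\infty$. If this ratio tends to zero, part (i) gives power tending to one at some distances of smaller order than $n^{-1/4}$.

## 3 Concluding remarks

In the Gaussian autoregression, sparsity forces a lower bound on the mean square of any effects that conceal mean reversion. Combining that bound with a fixed effects moment statistic gives a test that attains the maximin envelope.

The results are asymptotic. They rely on homoscedastic Gaussian errors and cover alternatives below the null value. The approximations involve iterated logarithms and may be slow, and I make no claim about the finite-sample power of $\varphi_\rho$. The boundary $\theta=1$, sparsity levels $s=n^{1/2+o(1)}$, and the exact constant for effects of arbitrary size are not covered. Extensions to additional regressors and to explosive alternatives also remain open.

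## A Proofs of the lemmas

The letter $C$ denotes constants that may change from line to line. Inequalities are asserted for large $n$, and I pass to subsequences when convenient. Both statistics are scale invariant, so I set $\sigma=1$ in A.1 and A.2.

### A.1 Proof of Lemma 1

Write $H=H_\rho$, $Q=-\sum_iu_i'Hu_i$, and $\tilde\omega=n^{-1}\sum_i(\alpha_i-\delta y_{i0})^2$. The null is the case $\delta=0$.

By (5), $\iota'R'HR\iota=-\delta\rho\|B\|^2+O(\delta^2)$. Using (3), (4), and $\operatorname{tr}H=0$, we obtain

$$\mathbb EQ=n\delta\Big\{\tfrac\delta2\langle H,B-D\rangle+\rho\|B\|^2(\tilde\omega-\delta)(1+O(\delta))+O(\delta^2)\Big\},$$

$$\operatorname{Var}Q=n\,(2\|H\|^2+4|H\iota|^2\tilde\omega)(1+O(\delta)).$$

Here $H\iota\ne0$, because $B\iota\neq0$ changes sign under time reversal while $D\iota$ does not.

The variable $Q$ is a quadratic polynomial in a standard normal vector, and its quadratic part has bounded operator norm. Its cumulant of any fixed order $j\ge3$ is therefore $O(\operatorname{Var}Q)$. Since $\operatorname{Var}Q\to\infty$, the standardized $Q$ is asymptotically $N(0,1)$.

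*Suppose first that $\delta^2\tilde\omega\to0$.* Chebyshev's inequality gives $\hat\sigma^2\to_p1$ and $\hat v=\tilde\omega+o_p(1+\tilde\omega)$. The denominator of $Z_\rho$ is then ratio-consistent for $\sqrt{\operatorname{Var}Q}$. This proves (i).

For (ii), consider $\mathbb EQ/\sqrt{\operatorname{Var}Q}$. If $c=0$, its lower limit is nonnegative. If $c>0$, then $\sqrt{\tilde\omega}\ge\sqrt\omega-O(\delta)$ gives $\liminf\tilde\omega/\delta\ge(\rho+1)/2$. When $\tilde\omega/\delta\to\infty$, the ratio has order $\sqrt n\delta\min(\tilde\omega,\sqrt{\tilde\omega})$, which diverges. When $\tilde\omega/\delta$ is bounded, its lower limit is at least

$$c\,\frac{\frac12\langle H,B-D\rangle+\frac{\rho-1}2\langle H,B\rangle}{\sqrt2\|H\|}=\frac{c\|H\|}{\sqrt8}=cJ(\rho).$$

*Suppose next that $\delta^2\tilde\omega$ is bounded away from zero.* Then $Q/\mathbb EQ\to_p1$ and $\mathbb EQ\asymp n\delta\tilde\omega$. Also $\hat\sigma^2=O_p(\delta^2\tilde\omega)$ and $\hat v=O_p(\tilde\omega)$. The denominator of $Z_\rho$ is $O_p(\sqrt n\delta\tilde\omega)$, so $Z_\rho\to_p\infty$. ∎

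### A.2 Proof of Lemma 2

**The null.** Let $F_i$ be the common distribution function of $U_i$ and $V_i$. The kernel $\bar F(x,x')=n^{-1}\sum_iF_i(x)F_i(x')$ is positive semidefinite, so $\mathrm{KS}\le\sup|\hat F-\bar F|$.

Form a grid from the $j/n$ quantiles of $n^{-1}\sum_iF_i$. By Hoeffding's inequality, the deviation on this grid exceeds $\sqrt{2(\log n)/n}$ with probability $O(n^{-2})$. Monotonicity adds at most $2/n$ off the grid. Hence $\Pr(\mathscr E)\to0$.

**A rejection criterion.** Let $f$ be a nonrandom function that vanishes at $+\infty$ and has total variation at most $W$. On the sample values, $f(x)=\sum_jw_j\mathbf 1\{x\le x_j\}$ with $\sum_j|w_j|\le W$. Therefore

$$\frac1n\sum_if(U_i)f(V_i)=\sum_{j,k}w_jw_k\hat F(x_j,x_k)\ge-W^2\,\mathrm{KS}.$$

Let $\Gamma$ be the expectation of the left side, whose variance is at most $W^4/n$. Then $\Pr(\mathscr E)\to1$ whenever

$$\Gamma\le-W^2n^{-1/2+\varepsilon_0}\quad\text{for some fixed }\varepsilon_0>0.\tag{7}$$

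Since $pe^{-\Lambda/2}=n^{-1/2}$ and $\Lambda\ge2\eta\log n$, condition (7) follows from

$$\Gamma\le-p/C\quad\text{and}\quad W\le e^{(1-\varepsilon+o(1))\Lambda/4}\quad\text{for some fixed }\varepsilon>0.\tag{8}$$

**An expansion.** By (3) and (4), $(U_i,V_i)$ is normal with covariance matrix $(2/T)I+O(\delta)$. Its off-diagonal entry is $-\delta+O(\delta^2)$. Put $v=2/T-C\delta$, with $C$ large enough that this matrix dominates $vI$.

Let $Z$ be standard normal. For $f$ bounded or polynomial, define $g(a)=\mathbb Ef(a+\sqrt vZ)$. Then

$$\mathbb Ef(U_i)f(V_i)=\mathbb E\,g(\alpha_i+N_1)\,g(\alpha_i+N_2).\tag{9}$$

Here $(N_1,N_2)$ is normal, with means $O(\delta(1+|\alpha_i|))$, variances $O(\delta)$, and covariance $-\delta+O(\delta^2)$.

Suppose that $g(0)=0$ and that

$$|g^{(j)}(a+x)|\le Le^{L|x|}\quad\text{for }j\le2,\ |a|\le M,\ x\in\mathbb R,\tag{10}$$

where $L\le\log^Cn$ and $M\le\sqrt{\log n}$. For $|\alpha_i|\le M$, expand each factor in (9) to first order. The remainders are at most $LN_j^2e^{L|N_j|}$. Since $L\sqrt\delta\to0$, we have $\mathbb E|N|^le^{2L|N|}=O(\delta^{l/2})$ for fixed $l$. Also $|g(\alpha_i)|\le L|\alpha_i|$ and $|g'(\alpha_i)^2-g'(0)^2|\le2L^2|\alpha_i|$. It follows that

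$$\mathbb Ef(U_i)f(V_i)=g(\alpha_i)^2-\delta g'(0)^2+O\big(\delta(\sqrt\delta+|\alpha_i|)\log^Cn\big).\tag{11}$$

**Cases (a) and (b).** Fix $b\ge0$ and a small $\varepsilon>0$. Take odd integers $m\sim(1-\varepsilon)K/2$ and put $\tau=m/M$. Define a polynomial $g$ of degree at most $m+2$ by

$$g(M\sin x)=\sin mx+bm\sin x\cos x\cos mx.$$

Then $g(0)=0$ and $g'(0)=(1+b)\tau$. The Cauchy–Schwarz inequality gives

$$g(a)^2\le1+b^2\tau^2a^2\qquad\text{for }|a|\le M.$$

I use two classical bounds for a polynomial $P$ of degree $d$ with $|P|\le1$ on $[-M,M]$. Markov's inequality gives $|P'|\le d^2/M$ on that interval. Bernstein's lemma gives $|P(z)|\le(1+2|z|/M)^d$ for complex $z$. Iterating the first bound and summing the Taylor series verifies (10).

The real polynomial $f_0(x)=\mathbb Eg(x+\mathrm i\sqrt vZ)$ satisfies $\mathbb Ef_0(a+\sqrt vZ)=g(a)$. Let $f(x)=f_0(x)\mathbf 1\{|x|\le5\sqrt{\log n}\}$. Now use Bernstein's lemma, the bound $\|Z\|_l\le\sqrt l$, and $m=o(\log n)$. They show that $\sup|f|$ is at most

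$$(1+bm)\big(C\sqrt{\log n}/M\big)^{m+2}=e^{(1-\varepsilon+o(1))\Lambda/4}.$$

The same bound holds for $\|f_0(U_i)\|_4$ and $\|f_0(V_i)\|_4$ when $|\alpha_i|\le M$. The total variation of $f$ is at most $Cm\sup|f|$, so the bound on $W$ in (8) holds.

If $|\alpha_i|\le M$, each of $U_i,V_i$ falls outside the truncation interval with probability at most $n^{-12}$. Replacing $f_0$ by $f$ in (11) thus costs at most $1/n$. If $\alpha_i$ is large, $U_i$ falls inside the interval with probability at most $n^{-12}$. Such a unit has $|\mathbb Ef(U_i)f(V_i)|\le1/n$.

By (2), $p/(\delta\tau^2)\to1/\{(1-\varepsilon)^2\theta\}<\infty$. In particular $p=O(n^{-1/4}\log^2n)$. Averaging (11), with $n^{-1}\sum_{|\alpha_i|\le M}|\alpha_i|\le pM$, gives

$$\frac{\Gamma}{\delta\tau^2}\le\frac1{(1-\varepsilon)^2\theta}+b^2\frac\omega\delta-(1+b)^2+o(1).$$

In case (a), take $b=0$. In case (b), take $b=1/\theta-1$. At $\varepsilon=0$, the right side in case (b) equals

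$$\frac{1-\theta}{\theta^2}\Big\{(1-\theta)\frac\omega\delta-1\Big\}+o(1).$$

In both cases the upper limit is negative for small $\varepsilon$. Thus (8) holds.

**Case (c).** Take $g(a)=ae^{-a^2/4}$. The corresponding $f$ is

$$f(x)=\{2/(2-v)\}^{3/2}\,x\,e^{-x^2/(4-2v)},$$

so $W=O(1)$. Note that $g(a)^2\le\min(a^2,1)$. At most $n\omega$ units have $|\alpha_i|>1$, and by (9) each contributes at most $1\le\alpha_i^2$. Applying (11) to the other units gives $\Gamma\le\omega-\delta+o(\delta)$. Since $\delta\asymp n^{-1/4}$, (7) holds.

**Case (d).** Put $\tau^2=(1-\varepsilon)T\Lambda/4$, $h=\log^2n$, and $g(a)=e^{-a^2/(2h)}\sin\tau a$. With $\tilde h=h-v$, Gaussian convolution shows that we may take

$$f(x)=\sqrt{h/\tilde h}\ \exp\Big\{\frac{v\tau^2h-x^2}{2\tilde h}\Big\}\sin\frac{h\tau x}{\tilde h}.$$

Its total variation satisfies the bound in (8). By (9), a unit with a nonzero effect contributes at most one. By (11),

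$$\Gamma\le p-(1-p)\delta\tau^2+o(\delta).$$

For small $\varepsilon$, the hypothesis gives $\delta\tau^2\ge(1+\varepsilon)p$, and hence also $p\to0$. Thus (8) holds. ∎

### A.3 An interpolation formula

Fix $b>0$. For each integer $j\ne0$, define $x_j$ and $\lambda_j$ by

$$x_j+\arctan(bx_j)=\frac{j\pi}2,\qquad\lambda_j=\frac{1+b}{x_j^2(1+b+b^2x_j^2)}.$$

Sums over even $j$ exclude zero.

**Lemma 4** (Interpolation)**.** *Let $P$ be entire, with $P(0)=0$ and $|P(x)|\le C(1+|x|^2)e^{2|\operatorname{Im}x|}$. Then*

$$\tfrac12P''(0)=\sum_{j\text{ odd}}\lambda_jP(x_j)-\sum_{j\text{ even}}\lambda_jP(x_j).\tag{12}$$

*Moreover,*

$$\sum_{j\text{ even}}\lambda_j\le\sum_{j\text{ odd}}\lambda_j=1+b,\qquad\sum_{j\text{ even}}\lambda_jx_j^2=\frac1b.$$

*Proof.* Let $E_1=\cos x-bx\sin x$ and $E_2=\sin x+bx\cos x$. Then $E_1\pm\mathrm iE_2=(1\pm\mathrm ibx)e^{\pm\mathrm ix}$. These two functions have different moduli off the real line, so $E_1E_2$ has only real zeros. On the real line,

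$$E_1E_2=\tfrac12(1+b^2x^2)\sin(2x+2\arctan bx).$$

The zeros are $0$ and the $x_j$. The derivative at $x_j$ is $(-1)^j(1+b+b^2x_j^2)$. Near zero, $E_1E_2=(1+b)x+O(x^3)$.

We also have $E_1E_2=\frac12(1-b^2x^2)\sin2x+bx\cos2x$. On large centered squares whose half-side is an odd multiple of $\pi/4$, this gives $|E_1E_2|\ge|x|^2e^{2|\operatorname{Im}x|}/C$. The integral of $P/(x^2E_1E_2)$ around these squares tends to zero. The residue theorem yields (12).

The function $E_1$ vanishes at the odd nodes and $E_2$ at the even nodes. At the odd nodes, $E_2\sin x=1$ and $E_2^2=1+b^2x^2$. Taking $P=E_2\sin x$ gives $\sum_{\rm odd}\lambda_j=1+b$. Taking $P=E_2^2$ then gives $\sum_{\rm odd}\lambda_jx_j^2=1+1/b$. Taking $P=x^2$ gives the last identity. The inequality holds because $\lambda_j$ decreases in $|j|$. ∎

### A.4 Proof of Lemma 3

Rescale so that $1$ is interior to the range of $\sigma$. Fix $\theta'\in(\theta,1)$, and put $b=1/\theta'-1$ and $k=1/b$. Choose $\varepsilon\in(0,1)$ such that $\theta(1+\varepsilon)^2/(1-\varepsilon)^2<\theta'$. Define

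$$M'=(1-\varepsilon)M,\quad N=\lceil(1+\varepsilon)K\rceil,\quad j_0=\lceil2TM^2\rceil,\quad m=\frac N2+j_0+1,\quad\tau=\frac m{M'}.$$

Then $\tau\to\infty$, $\tau=O(\log n)$, and

$$\limsup\,(1+b)\delta\tau^2/p<1.\tag{13}$$

I construct separate priors for each unit $i$ and write $y=y_{i0}$. All estimates are uniform in $i$.

For entire functions on $\mathbb C^T$, write $F=\mathsf o(r_n)$ if

$$\sup_\zeta|F(\zeta)|e^{-\kappa|\zeta|^2}=o(r_n)\quad\text{for every }\kappa>1/4.$$

This property survives differentiation, by Cauchy's estimate. It survives the substitution $\zeta\mapsto R'\zeta$. It also survives multiplication by fixed-degree polynomials with bounded coefficients, and by exponentials of quadratics with $O(\delta)$ coefficients. Functions of a scalar $x$ are interpreted through $x=\iota'\zeta$, so that $|x|^2\le T|\zeta|^2$.

**Step 1: Matching to first order.** Let

$$a_j=M'\sin(x_j/m),\qquad w(a)=(1+ya/2)^2(1-a^2/M'^2)^{j_0}.$$

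On $[-M',M']$ we have $0\le w(a)\le Ce^{-3Ta^2/2}$. Let $\nu_1$ put mass $\tau^2\lambda_jw(a_j)$ at $a_j$ for each odd $j$. Let $\nu_0$ do the same for each even $j$.

Take a polynomial $P$ of degree at most $N$ with $P(0)=0$. The product $Pw$ has degree at most $2m$, so Lemma 4 applies to $(Pw)(M'\sin(x/m))$. It gives

$$\int P\,d(\nu_1-\nu_0)=\tfrac12P''(0)+yP'(0).\tag{14}$$

For each $j$, we have $|\tau a_j|\le|x_j|$, $\tau a_j\to x_j$, $a_j\to0$, and $w(a_j)\to1$. By dominated convergence and Lemma 4, both measures have mass at most $(1+b+o(1))\tau^2$. Also,

$$\int a^2d\nu_0\to k,\qquad\int|a|^3e^{Ta^2}d\nu_0\to0.$$

The symmetry $x_{-j}=-x_j$ shows that $\bar a=\int a\,d\nu_0$ is bounded. Since $e^{|ax|}\le e^{Ta^2+|x|^2/(4T)}$, Taylor's theorem gives

$$\int(e^{ax}-1)\,d\nu_0=\bar ax+kx^2/2+\mathsf o(1).\tag{15}$$

Put $\psi(x)=yx+x^2/2$. By (14),

$$\Big|\int(e^{ax}-1)\,d(\nu_1-\nu_0)-\psi(x)\Big|\le C\tau^2\sum_{j>N}\frac{(M|x|)^j}{j!}.$$

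Maximizing over $|x|$ and using $j!\ge(j/e)^j$ shows that the $j$th term is at most $(2eTM^2/j)^{j/2}e^{|x|^2/(4T)}$. Moreover,

$$(2eTM^2/N)^{N/2}=e^{-(1+\varepsilon+o(1))\Lambda/2}.$$

Since $\delta\tau^2\le p=n^{-1/2}e^{\Lambda/2}$, we conclude that

$$\delta\int(e^{ax}-1)\,d(\nu_1-\nu_0)=\delta\psi(x)+\mathsf o(n^{-1/2}).\tag{16}$$

**Step 2: Two corrections.** Let $\chi$ put mass $\tau|\bar a|$ at $-\operatorname{sgn}(\bar a)/\tau$. Then $\int(e^{ax}-1)d\chi=-\bar ax+\mathsf o(1)$.

Next, put $\kappa_1=k(T-1)/2+(T-2)/6$ and

$$P_4(x)=\tfrac12\psi(x)^2+\tfrac k2x^2\psi(x)+\kappa_1x^2.$$

Expanding in powers of $e^{x/\tau}$ gives a signed measure $\xi$ on $\{0,1/\tau,\dots,4/\tau\}$ such that

$$\int e^{ax}d\xi=P_4\big(\tau(e^{x/\tau}-1)\big)=P_4(x)+\mathsf o(1).$$

Its total mass is zero and its total variation is $O(\tau^4)$. Let $\xi_1$ and $\xi_0$ be its positive and negative parts.

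For $l=0,1$, let $\mu_l$ be the measure $\delta(\nu_l+\chi)+\delta^2\xi_l$, with all remaining probability placed at zero. It is supported on $[-M',M']$. Its mass away from zero is at most $(1+b+o(1))\delta\tau^2$, which tends to zero.

Let $\Psi_l(x)=\int e^{ax}d\mu_l$. Equations (15) and (16), together with $\delta^2=O(n^{-1/2})$, give

$$\Psi_0=1+\delta kx^2/2+\mathsf o(\delta),\qquad\Psi_1=\Psi_0+\delta\psi+\delta^2P_4+\mathsf o(n^{-1/2}).\tag{17}$$

Comparing $\Psi_1$ with the expansion of $\Psi_0e^{\delta\psi}$ yields

$$\Psi_1e^{-\delta\psi}=\Psi_0+\kappa_1\delta^2x^2+\mathsf o(n^{-1/2}).\tag{18}$$

**Step 3: The densities.** Under the null, take $\sigma=1$ and draw $\alpha_i$ from $\mu_0$. Under the alternative, take $\sigma^2=1-\delta+(T+1)\delta^2/6$ and draw $\alpha_i$ from $\mu_1$. The draws are independent across units. By (13) and Chebyshev's inequality, A3 holds with probability tending to one under both priors.

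Let $p_{0i}$ and $p_{1i}$ be the resulting densities of $u_i$. Put $F_l(\zeta)=\int e^{\zeta'u-\zeta'\zeta/2}p_{li}(u)\,du$. With $x=\iota'\zeta$ and $\tilde x=\iota'R'\zeta$, equations (3) and (4) give $F_0=\Psi_0(x)$ and

$$F_1=\Psi_1(\tilde x)\,e^{-\delta\psi(\tilde x)}\exp\Big\{\frac{\delta^2}2\zeta'R\Big(\frac{T+1}6I-SS'\Big)R'\zeta\Big\}.$$

Differentiating the remainder in (17) and using (5) gives

$$\Psi_0(\tilde x)-\Psi_0(x)=-\frac{k\delta^2}2\{\zeta'B\zeta+(T-1)x^2\}+\mathsf o(\delta^2).$$

Now substitute (18) and the formula for $SS'$ in (5). The terms in $x^2$ cancel by the choice of $\kappa_1$. With $H=H_{2k+1}$, we are left with

$$F_1-F_0=-\frac{\delta^2}4\zeta'H\zeta+\mathsf o(n^{-1/2}).\tag{19}$$

Let $\phi$ be the $N(0,I)$ density. The map

$$f\mapsto\int f(u)e^{\zeta'u-\zeta'\zeta/2}\phi(u)\,du$$

is an isometry from $L^2(\phi)$ into $L^2(\mathbb C^T,\pi^{-T}e^{-|\zeta|^2}d\zeta)$ (Bargmann, 1961). It sends $u'Hu$ to $\zeta'H\zeta$, because $\operatorname{tr}H=0$. Both $p_{0i}/\phi$ and $p_{1i}/\phi$ belong to $L^2(\phi)$, since the priors have compact support and the covariance matrices tend to $I$. Taking $\kappa<1/2$ in (19), we obtain

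$$\frac{p_{1i}-p_{0i}}\phi=-\frac{\delta^2}4u'Hu+r_i,\qquad\max_i\|r_i\|_{L^2(\phi)}=o(n^{-1/2}).$$

**Step 4: The power bound.** Under the null mixture, the variables

$$X_i=\frac{p_{1i}}{p_{0i}}-1=\frac\phi{p_{0i}}\Big(-\frac{\delta^2}4u_i'Hu_i+r_i\Big)$$

are independent with mean zero. The atom at zero gives $p_{0i}\ge(1-o(1))\phi$, and hence $p_{0i}/\phi\to1$ in $L^1(\phi)$.

The part of $X_i$ involving $r_i$ has second moment $o(1/n)$. The other part has fourth moment $O(n^{-2})$. The Lindeberg condition therefore holds, and

$$\sum_i\mathbb EX_i^2\to\frac{c^2\|H\|^2}8=\Delta^2,\qquad\Delta=cJ(2k+1).$$

It follows that the log likelihood ratio $\sum_i\log(1+X_i)$ converges in distribution to $N(-\Delta^2/2,\Delta^2)$.

A test of size at most $q$ over A3 has size at most $q+o(1)$ under the null mixture. By the Neyman–Pearson lemma and Le Cam's third lemma, its power under the alternative mixture is at most $\Phi(\Delta-z_q)+o(1)$. Its minimum power over A3 satisfies the same bound. Finally, $2k+1=(1+\theta')/(1-\theta')$. Letting $\theta'\downarrow\theta$ completes the proof. ∎
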